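# Identifiable Mixtures of Independent, Weakly Sparse Sources Can Be Hard to Separate, Assuming Learning With Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct i.i.d. sources, each zero with probability $\delta$ and continuously distributed otherwise, and mix $n$ of them by a random orthogonal matrix or by its first $m\ge(1-c\delta)n$ rows, where $c$ is a small constant. With high probability at most $m-1$ sources are active in each sample, and exhaustive search approximately recovers 99% of the columns of the mixing matrix from polynomially many samples recorded to $O(\log n)$ bits. Under the learning with errors (LWE) hypothesis, no polynomial-time algorithm can distinguish such data from Gaussian noise or find a vector noticeably correlated with any column. Here $\delta$ may be of order $n^{-\alpha}$ for any small fixed $\alpha>0$, or inverse polylogarithmic under subexponential LWE. If the sources are switched on in groups, finding a column is hard also for strongly underdetermined Gaussian mixtures with only $n^{\alpha}$ active sources.**

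***Index Terms*—Average-case hardness, blind source separation (BSS), independent component analysis (ICA), learning with errors (LWE), sparse component analysis (SCA).**

## I. Introduction

Blind source separation (BSS) asks for both factors of

$$\mathbf X=\mathbf A\mathbf S,\qquad \mathbf A\in\mathbb R^{m\times n},\quad \mathbf S\in\mathbb R^{n\times N}\tag{1}$$

when only $\mathbf X$ is observed. Two classical principles make the answer unique up to permutation and scaling:

1) in independent component analysis (ICA) with $m=n$, the sources are independent and at most one is Gaussian [1];

2) in the sparse component analysis (SCA) of Georgiev, Theis, and Cichocki [2], at most $m-1$ sources are active at a time, and the samples are rich enough (see [3] for a correction of the richness condition).

The algorithm of [2] begins by clustering the samples on hyperplanes, and no running time is given for this step. Known polynomial-time methods need more than 1) or 2), for example many zeros in random positions [4], [5], or a nonzero cumulant of bounded order [6]. We ask whether the two principles alone are enough for efficient separation.

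In this letter, we show that under the learning with errors (LWE) hypothesis they are not, even together. Our sources are i.i.d., light-tailed, and non-Gaussian, and their distribution is known to the algorithm. Each sample has about $\delta n$ zeros, where $\delta$ is of order $n^{-\alpha}$, or inverse polylogarithmic under a subexponential form of LWE. For whitened mixtures with $n-m\le c\delta n$, sparsity identifies nearly all of $\mathbf A$ from data with $O(\log n)$ bits per entry (Theorem 1). Yet for a random $\mathbf A$, a polynomial-time algorithm can neither distinguish these data from Gaussian noise nor approximate a single column (Theorem 3). Deciding whether a sparse representation exists is therefore hard as well (Theorem 4). For i.i.d. light-tailed sources and $m=n$, the fraction $\delta$ cannot be raised to a constant (Proposition 5). For sources that are active in groups, hardness persists at far greater sparsity (Theorem 6).

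Earlier hardness results for dictionary learning [7], [8] concern worst-case inputs. The closest average-case work concerns "Gaussian pancakes" [9]. Bruna *et al.* [10] showed, from lattice assumptions, that one or several discrete directions can be hidden in a Gaussian vector, and Gupte *et al.* [11] based such hardness on LWE. Read as instances of (1), these examples contain many exactly Gaussian sources, which the reductions need as cover. Their mixing matrix as a whole is thus not identifiable. If instead every source is a discrete Gaussian, separation amounts to recovering a rotation of $\mathbb Z^n$ [12]. That problem is conjectured to be hard, but we know no reduction to it from LWE, and inner products of samples distinguish its data from noise. For a *known* matrix, lower bounds on related regression problems appear in [13], [14]. The latter already uses the atom of a discrete Gaussian at zero as a source of sparsity.

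The obstacle to removing the Gaussian sources is that each column of an orthogonal matrix is determined, up to sign, by the others. The columns therefore cannot be hidden one at a time. We hide them all with a single secret, using a family of orthogonal matrices that depends linearly on a vector of signs.

## II. Blind Source Separation

Throughout, $\gamma\to0$ is a parameter and $n\ge\gamma^{-3}$. Norms are Euclidean or operator norms, logarithms are natural, and distances between distributions are in total variation. Let $\phi_v$ be the density of $\mathcal N(0,v)$. The *discrete Gaussian* with parameter $v$ on $c+h\mathbb Z$ gives the point $y$ mass $h\phi_v(y)/\Theta$. By Poisson summation, for $h\le\gamma\le v$,

$$\Theta=h\sum_{j\in\mathbb Z}\phi_v(c+jh)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2v/h^2}\cos\frac{2\pi kc}{h}=1+O(e^{-19/\gamma}).\tag{2}$$

We use the following model.

B1) The entries of $\mathbf S$ are i.i.d. with law $\mu_\gamma$, defined as follows. With probability $1-\gamma$, draw from $\mathcal N(0,1)$. With probability $\gamma$, draw $h$ uniformly from $[\gamma/2,\gamma]$, and then draw from the discrete Gaussian with parameter 1 on $h\mathbb Z$.

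B2) $\mathbf A=\mathbf A_0\mathbf R$, where $\mathbf A_0\in\mathbb R^{m\times n}$ is any known matrix, and $\mathbf R$ is a uniformly random orthogonal matrix independent of $\mathbf S$.

B3) The algorithm receives $[\mathbf X]_b$, the matrix $\mathbf X$ rounded entrywise to multiples of $2^{-b}$.

We call $\mathbf A_0=[\mathbf I_m\ \mathbf 0]$ the *whitened case*. A matrix with i.i.d. Gaussian entries is covered by conditioning, since it is distributed as $\mathbf A_0\mathbf R$ with $\mathbf A_0$ Gaussian.

By (2), a source vanishes with probability

$$\delta=(1+o(1))\frac{3\gamma^2}{4\sqrt{2\pi}}\in\left[\frac{\gamma^2}4,\frac{\gamma^2}3\right],$$

so $\delta n\ge n^{1/3}/4$. There are no other atoms. Indeed, $\Theta\ge1$ when $c=0$, so at $s\neq0$ the second component of $\mu_\gamma$ has density at most

$$2\phi_1(s)\sum_{|s|/\gamma\le j\le2|s|/\gamma}\frac1j\le3\phi_1(s).$$

In particular, a source conditioned to be nonzero has Gaussian tails and density at most 1.

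### A. Matrix Identification in Unlimited Time

We first show that the data contain the required information. Fix $0<\xi<1/2$ and put

$$n_0=\lceil(1-\xi/8)\delta n\rceil,\qquad \varepsilon=n^{-3-32/\xi^2}.$$

A matrix $\mathbf B\in\mathbb R^{m\times n}$ with orthonormal rows *fits* a data matrix if every data column is within $\varepsilon$ of some $\mathbf B\mathbf c$, where $\|\mathbf c\|\le n$ and $\mathbf c$ has at least $n_0$ zeros.

*Theorem 1 (Identifiability at Finite Precision):* Let $\mathbf A$ be any matrix with orthonormal rows, with $d:=n-m\le\xi^2\delta n/32$. Let $\mathbf S$ satisfy B1), with $N=\lceil70\xi^{-3}mn\log n\rceil$. Suppose that each column of $\mathbf A\mathbf S$ is observed with error at most $\varepsilon$. Then with probability $1-o(1)$:

i) each column of $\mathbf S$ has at most $m-1$ nonzero entries, and $\mathbf A$ fits the data;

ii) for every $\mathbf B$ that fits the data, there is a permutation $\pi$ such that $|\mathbf b_j^T\mathbf a_{\pi(j)}|\ge1-\xi$ for at least $(1-\xi)n$ indexes $j$.

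All these columns have norm at most 1, so ii) bounds the angles between them. Rounding to $b=O(\log n)$ bits gives the required precision.

*Proof:* A source vector $\mathbf s$ has fewer than $n_0$ zeros with probability at most $e^{-\xi^2\delta n/128}$, and norm above $n$ with probability $O(ne^{-n/2})$. Since $n_0>d$, a union bound gives i).

For ii), first fix $\mathbf B$ and put $M_{ji}=\mathbf b_j^T\mathbf a_i$. The squares of these numbers sum to at most 1 in each row and each column. Call $j$ *matched* if $M_{ji}^2\ge1-\xi$ for some $i$. Different matched indexes have different partners $i$. For $|J|=n_0$, let $\boldsymbol\Pi_J$ be the projector onto the orthogonal complement of $\{\mathbf b_j:j\notin J\}$. Its rank is at least $n_0-d$. We claim that if fewer than $(1-\xi)n$ indexes are matched, then

$$\Pr\{\|\boldsymbol\Pi_J\mathbf A\mathbf s\|\le3\varepsilon\text{ for some }J\}\le1-\xi/2.\tag{3}$$

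Condition on the zero set $I$ of $\mathbf s$, and put $r=\lceil\xi^2\delta n/32\rceil$. Suppose that $\boldsymbol\Pi_J\mathbf A_{I^c}$ has $r$ singular values of size at least $n^{-1/2}$, and let the rows of $\mathbf O$ be corresponding right singular vectors. The inequality in (3) implies $\|\mathbf O\mathbf s_{I^c}\|\le3\varepsilon\sqrt n$. By the Cauchy–Binet formula, some $r\times r$ minor of $\mathbf O$ has absolute value at least $n^{-r/2}$. Hence $\mathbf O\mathbf s_{I^c}$ has density at most $n^{r/2}$. All such $J$ together contribute at most $n^{n_0}(6n\varepsilon)^r\le(6/n^2)^r=o(1)$ to (3).

Every other $J$ satisfies $\|\boldsymbol\Pi_J\mathbf A_{I^c}\|_F^2\le r$. Put $Y_j=\sum_{i\in I}M_{ji}^2\le1$. Since $\mathbf B_J\mathbf B_J^T=\mathbf I-\mathbf B_{J^c}\mathbf B_{J^c}^T\succeq\boldsymbol\Pi_J$, such a $J$ has

$$\sum_{j\in J}Y_j\ge\|\boldsymbol\Pi_J\mathbf A_I\|_F^2\ge n_0-d-r.$$

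Its existence thus implies that the number $W$ of indexes with $Y_j\ge1-\xi/2$ satisfies

$$W\ge n_0-2(d+r)/\xi\ge(1-\xi/4-o(1))\delta n.$$

We now bound $\mathbb EW$. For matched $j$, the inequality $Y_j\ge1-\xi/2$ forces its partner into $I$, which has probability $\delta$. For unmatched $j$, it forces

$$\sum_{i,i'\in I,\ i\ne i'}M_{ji}^2M_{ji'}^2\ge Y_j\bigl(Y_j-(1-\xi)\bigr)\ge\xi/4.$$

The left side has mean at most $\delta^2$, so this has probability at most $4\delta^2/\xi$. Therefore $\mathbb EW\le(1-\xi+o(1))\delta n$, and Markov's inequality gives (3).

The matrices with orthonormal rows have an $(\varepsilon/n)$-net of size at most $(3n/\varepsilon)^{mn}\le\exp(34\xi^{-2}mn\log n)$. If $\mathbf B$ fits the data, the event in (3) occurs for its nearest net point in all $N$ samples. For a net point with fewer than $(1-\xi)n$ matched indexes, this has probability at most $e^{-\xi N/2}$. A union bound excludes all such points. Finally, $\sqrt{1-\xi}-\varepsilon/n\ge1-\xi$, which proves ii). ■

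### B. Generation of Mixtures Without the Mixing Matrix

Put $L=\lfloor1/(30\gamma)\rfloor$ and divide $\{1,\dots,n\}$ into sets $K_1,\dots,K_L$ of nearly equal size. Their sizes lie between $25\gamma n$ and $36\gamma n$. Let $T\subset\{1,\dots,n\}$ contain each index independently with probability $\gamma$. We fix an orthogonal matrix $\mathbf Q$ with two properties:

Q1) every row of $\mathbf Q$, restricted to any $K_l$, has norm at most $8\sqrt\gamma$;

Q2) with probability at least $1-e^{-1/\gamma}$ over $T$, all the submatrices $\mathbf Q_l=\mathbf Q(T,K_l)$ satisfy $\mathbf Q_l\mathbf Q_l^T\succeq\gamma\mathbf I$.

To see that it exists, choose $\mathbf Q$ uniformly. Any $r$ given rows are distributed as $(\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1/2}\boldsymbol\Gamma$, with $\boldsymbol\Gamma$ standard Gaussian. The singular values of a standard Gaussian $r\times k$ matrix, $r\le k$, lie within $\sqrt k\pm(\sqrt r+u)$, except with probability $2e^{-u^2/2}$ [15]. Apply this with $u=\sqrt{\gamma n}$ to $\boldsymbol\Gamma$ and its $L$ blocks. The case $r=1$ gives Q1), and the case $r=|T|\le2\gamma n$ gives the inequalities in Q2). Including the event $|T|>2\gamma n$, the total failure probability is at most $e^{-\gamma n/4}$. Markov's inequality then supplies $\mathbf Q$.

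For $\boldsymbol\sigma\in\{\pm1\}^L$, let $\mathbf D_\sigma$ multiply the coordinates in $K_l$ by $\sigma_l$. The matrix $\mathbf Q\mathbf D_\sigma$ is orthogonal for every $\boldsymbol\sigma$ and is linear in $\boldsymbol\sigma$. It will be the separating matrix of the samples produced below, although the algorithm is not given $\boldsymbol\sigma$. Write $\mathbb T=\mathbb R/\mathbb Z$.

*Algorithm for Generating One Sample From $\mathbf U=(u_{il})\in\mathbb T^{n\times L}$:*

1) Draw $T$. If an inequality in Q2) fails, return $\mathbf z=\mathbf 0$. Otherwise draw independent $h_i$, $i\in T$, uniformly from $[\gamma/2,\gamma]$.

2) For each $l$, draw $\mathbf g_l\in\mathbb R^{K_l}$ from $\mathcal N(\mathbf 0,\mathbf I-\gamma\mathbf Q_l^+(\mathbf Q_l^+)^T)$. Here $\mathbf Q_l^+$ is the pseudoinverse, so $\mathbf Q_l\mathbf Q_l^+=\mathbf I$ and $\|\mathbf Q_l^+\|\le\gamma^{-1/2}$.

3) For each $l$ and $i\in T$, independently draw $y_{il}$ from the discrete Gaussian with parameter $\gamma$ on $h_i(u_{il}+\mathbb Z)-(\mathbf Q_l\mathbf g_l)_i$.

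4) Return the vector $\mathbf z$ with blocks $\mathbf z_l=\mathbf g_l+\mathbf Q_l^+\mathbf y_l$, where $\mathbf y_l=(y_{il})_{i\in T}$.

Lifting points of a torus to Gaussian vectors is a technique of [10], [11]. The split into steps 2) and 3) follows Peikert's sampler [16].

*Theorem 2 (Distribution of the Generated Sample):* Put $\nu=n^2e^{-1/\gamma}$. For small $\gamma$ the following hold.

i) If $\mathbf U$ is uniform, then $\mathbf z$ is within distance $\nu$ of $\mathcal N(\mathbf 0,\mathbf I_n)$.

ii) If the rows of $\mathbf U$ are independent and uniform on $\{\mathbf u\in\mathbb T^L:\boldsymbol\sigma^T\mathbf u=0\}$, then $\mathbf Q\mathbf D_\sigma\mathbf z$ is within distance $\nu$ of $\mu_\gamma^{\otimes n}$.

iii) If $\psi:\mathbb R^n\to[0,1]$ is $\Lambda$-Lipschitz, then $\mathbb E\psi(\mathbf z)$ is $(\Lambda+2)$-Lipschitz in each entry of $\mathbf U$.

*Proof:* For i) and ii), we may assume $\nu<1$. Condition on a set $T$ that passes step 1), and on the $h_i$. Let $\mathcal G$ be the law of $(\mathbf g,\mathbf y)$ obtained by replacing step 3) with independent $\mathcal N(0,\gamma)$ draws. Under $\mathcal G$, the vector $\mathbf z$ is exactly standard Gaussian.

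In the actual algorithm,

$$u_{il}=(\mathbf Q_l\mathbf z_l)_i/h_i\pmod 1,\qquad i\in T.\tag{4}$$

Suppose that these entries of $\mathbf U$ have joint density $p$. Step 3) selects a point $y$ with probability $h_i\phi_\gamma(y)/\Theta$, and $du_{il}=dy/h_i$. Hence the density of $(\mathbf g,\mathbf y)$ relative to $\mathcal G$ is $p$, evaluated at (4), divided by at most $nL$ factors of the form (2). The product of these factors is uniformly $1+O(n^2e^{-19/\gamma})$. Taking $p=1$ and adding the failure probability in Q2) proves i).

Next take $p=\prod_{i\in T}f(\boldsymbol\sigma^T\mathbf u_i)$, where $f$ is a probability density on $\mathbb T$ and $\mathbf u_i$ is row $i$. Put $\mathbf s=\mathbf Q\mathbf D_\sigma\mathbf z$. For $i\in T$ we have $s_i=\sum_l\sigma_l(\mathbf Q_l\mathbf z_l)_i$, so (4) gives $\boldsymbol\sigma^T\mathbf u_i=s_i/h_i$ modulo 1. Under $\mathcal G$, the vector $\mathbf s$ is standard Gaussian. Its actual density is therefore

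$$\bigl(1+O(n^2e^{-19/\gamma})\bigr)\prod_{i\notin T}\phi_1(s_i)\prod_{i\in T}\phi_1(s_i)f(s_i/h_i),\tag{5}$$

uniformly in $f$.

Let $f$ be uniform on an interval shrinking to 0. The input converges weakly to the one in ii), and the output law depends weakly continuously on the input. The measure $\phi_1(s)f(s/h)\,ds$ converges to the measure with mass $h\phi_1(jh)$ at each $jh$. Up to a factor (2), this is the discrete Gaussian of B1). The two-sided bound (5) passes to the limit, as is seen by integrating nonnegative bounded continuous functions. Averaging over $T$ and the $h_i$ proves ii).

For iii), condition on all draws except $y=y_{il}$. It takes the values $c+jh_i$ with probabilities $p_j(c)$, and

$$p_j'(c)=-p_j(c)\,(c+jh_i-\mathbb Ey)/\gamma.$$

Since $|y|\phi_\gamma(y)=O(\sqrt\gamma)\,\phi_{2\gamma}(y)$, (2) gives $\mathbb E|y|\le1$. Hence $\sum_j|p_j'(c)|\le2/\gamma$. Also, $\psi(\mathbf z)$ is $\Lambda\gamma^{-1/2}$-Lipschitz in $y$. As $dc/du_{il}=h_i\le\gamma$, the Lipschitz constant in $u_{il}$ is at most $\gamma(\Lambda\gamma^{-1/2}+2/\gamma)\le\Lambda+2$. ■

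### C. Matrix Identification in Limited Time

The LWE problem [17] with dimension $\lambda$ and modulus $q$ is to distinguish $(\mathbf P,\mathbf P\mathbf c+\mathbf e)$ from $(\mathbf P,\mathbf u)$ over $\mathbb Z_q$. Here $\mathbf P$ has $\lambda$ columns, and its number of rows is limited only by the running time. The arrays $\mathbf P,\mathbf c,\mathbf u$ are uniform, and $\mathbf e$ has independent $\mathcal N(0,\lambda)$ entries rounded to integers. The *advantage* of a test is the absolute difference of its two acceptance probabilities. We use either of two standard hypotheses.

H1) For every constant $K>0$ and $q=3^{\lceil K\log\lambda\rceil}$, tests running in time $\lambda^{O(1)}$ have advantage $\lambda^{-\omega(1)}$.

H2) There is $\theta\in(0,1)$ such that, for $q=3^{\lceil\lambda^\theta\rceil}$ and all large $\lambda$, tests running in time $2^{\lambda^\theta}$ have advantage at most $2^{-\lambda^\theta}$.

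Both are supported by quantum reductions from worst-case lattice problems [17], [18]. All algorithms, including those in the hypotheses, may be randomized and nonuniform. As is customary, we describe reductions in real arithmetic; polynomially many bits make the numerical error negligible.

*Theorem 3 (Hardness of Separation):* Assume B1)–B3). Let $t$ be an upper bound for $m,n,N,2^b$, and $\|\mathbf A_0\|$. Suppose either that H1) holds and $t\le\gamma^{-C}$ for a fixed $C$, or that H2) holds and $\log t\le\gamma^{-\theta/6}$. Then, for all sufficiently small $\gamma$, the following hold for algorithms running in time $t$.

i) The advantage in distinguishing $[\mathbf A\mathbf S]_b$ from $[\mathbf A_0\mathbf G]_b$, where $\mathbf G$ has i.i.d. standard Gaussian entries, is at most $1/t$.

ii) If the algorithm outputs $\mathbf v\in\mathbb R^m$, then with probability at least $1-1/t$,

$$\max_j|\mathbf v^T\mathbf a_j|\le\gamma^{1/4}\|\mathbf A\|\,\|\mathbf v\|.\tag{6}$$

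*Proof:* Put $\lambda=\lceil\gamma^{-1/5}\rceil$. Under either hypothesis, there is an odd modulus $q$ with

$$q\ge t^{15},\qquad\lambda\log q=O(\gamma^{-2/5}),\tag{7}$$

for which LWE tests running in time $t^{O(1)}$ have advantage $t^{-\omega(1)}$. Under H1), choose $K$ large. Under H2), use $\log t=o(\lambda^\theta)$. In both cases $\log t\le\gamma^{-1/6}$, so $\exp(-\Omega(\gamma^{-1/2}))=t^{-\omega(1)}$.

*Step 1: A small perturbation is invisible after rounding.* Put $\eta=t^{-7}$, and let $\mathbf G'$ be an independent standard Gaussian matrix. We claim that

$$\Pr\{[\mathbf A(\mathbf S+\eta\mathbf G')]_b\ne[\mathbf A\mathbf S]_b\}=O(t^{-3}).\tag{8}$$

All columns of $\mathbf S$ have norm at least 1, except with probability $N(0.9)^n$. Condition on such an $\mathbf S$, and consider a row of $\mathbf A_0$ with norm $a>0$. An entry in this row of $\mathbf A\mathbf S$ is a multiple of one coordinate of a uniform unit vector. It has a unimodal density bounded by $\sqrt n/a$. The values of this density on any grid of spacing $2^{-b}$ thus sum to at most $2^b+\sqrt n/a$. The perturbation of the entry is an independent $\mathcal N(0,\eta^2a^2)$ variable, so it changes the rounding with probability at most $\eta(a2^b+\sqrt n)\le2t^{-5}$. Summing over entries proves (8). The same argument applies with $\mathbf G$ in place of $\mathbf S$.

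*Step 2: An experiment on the torus.* Given $\mathbf U\in\mathbb T^{nN\times L}$, apply the generation algorithm to its $N$ blocks of $n$ rows, obtaining $\mathbf Z\in\mathbb R^{n\times N}$. Draw a uniform orthogonal $\mathbf R'$ and run the given algorithm on

$$[\mathbf A_0\mathbf R'(\mathbf Z+\eta\mathbf G')]_b.$$

For i), let $F(\mathbf U,\boldsymbol\sigma)$ be the acceptance probability, which does not depend on $\boldsymbol\sigma$. For ii), put $\mathbf w=(\mathbf A_0\mathbf R')^T\mathbf v$, and let $F(\mathbf U,\boldsymbol\sigma)$ be the probability that

$$\|\mathbf Q\mathbf D_\sigma\mathbf w\|_\infty>\gamma^{1/4}\|\mathbf A_0\|\,\|\mathbf v\|.\tag{9}$$

Given $(\mathbf U,\boldsymbol\sigma)$, either experiment takes time $t^{O(1)}$.

The laws of $\mathbf Z+\eta\mathbf G'$ for two values of $\mathbf Z$ differ by at most their Frobenius distance divided by $\eta$. Theorem 2 iii), applied to each of the $nNL\le t^3$ entries, gives

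$$|F(\mathbf U,\boldsymbol\sigma)-F(\mathbf U',\boldsymbol\sigma)|\le2t^{10}\max_{i,l}|u_{il}-u'_{il}|,\tag{10}$$

with differences measured on $\mathbb T$.

Let $\boldsymbol\sigma=(\boldsymbol\tau,-1)$, with $\boldsymbol\tau$ uniform in $\{\pm1\}^{L-1}$. Let $\mathbf U_0$ be uniform, and let $\mathbf U_1=(\mathbf V,\mathbf V\boldsymbol\tau)$ with $\mathbf V$ uniform on $\mathbb T^{nN\times(L-1)}$. By Theorem 2 i) and (8), $\mathbb EF(\mathbf U_0,\boldsymbol\sigma)$ is, in case i), within $O(t^{-3})$ of the acceptance probability on $[\mathbf A_0\mathbf G]_b$.

On input $\mathbf U_1$, put $\mathbf S=\mathbf Q\mathbf D_\sigma\mathbf Z$ and $\mathbf R=\mathbf R'(\mathbf Q\mathbf D_\sigma)^T$. Then $\mathbf R$ is uniform and independent of $\mathbf S$. By Theorem 2 ii), $\mathbf S$ is within distance $N\nu$ of B1). With $\mathbf A=\mathbf A_0\mathbf R$, we have

$$\mathbf A_0\mathbf R'\mathbf Z=\mathbf A\mathbf S,\qquad\mathbf Q\mathbf D_\sigma\mathbf w=\mathbf A^T\mathbf v.$$

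The rotated perturbation $\mathbf Q\mathbf D_\sigma\mathbf G'$ is again independent and standard Gaussian. By (8), $\mathbb EF(\mathbf U_1,\boldsymbol\sigma)$ is within $O(t^{-3})$ of the acceptance probability on $[\mathbf A\mathbf S]_b$ in case i), and of the probability that (6) fails in case ii).

*Step 3: Replacing the input by one that loses information.* This step adapts the argument of Goldwasser *et al.* [19]. Write $\approx$ between two inputs if their values of $\mathbb EF$ differ by $O(t^{-3})$. Let $\mathbf V'$, $\mathbf P$, and $\mathbf C$ be uniform over $\mathbb Z_q$, of sizes $nN\times(L-1)$, $nN\times\lambda$, and $\lambda\times(L-1)$. Let $\mathbf E$ consist of independent LWE errors. Then

$$\begin{aligned}\mathbf U_1&\approx(\mathbf V',\mathbf V'\boldsymbol\tau)/q\\&\approx(\mathbf P\mathbf C+\mathbf E,(\mathbf P\mathbf C+\mathbf E)\boldsymbol\tau)/q\\&\approx(\mathbf P\mathbf C,\mathbf P\mathbf C\boldsymbol\tau)/q=:\mathbf U_2.\end{aligned}\tag{11}$$

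For the first relation, round $\mathbf V$ to multiples of $1/q$ and use (10). For the second, replace the columns of $\mathbf V'$ one at a time. Each replacement changes $\mathbb EF$ by the advantage of an LWE test, which draws $\boldsymbol\tau$ and the other columns itself. For the third, all entries of $\mathbf E$ are at most $t$ in absolute value, except with probability $t^{-\omega(1)}$. Removing them moves each input entry by at most $Lt/q\le t^{-13}$, and (10) applies.

*Step 4: Proof of ii).* The input $\mathbf U_2$ depends on $\boldsymbol\tau$ only through $\mathbf C\boldsymbol\tau\in\mathbb Z_q^\lambda$. Since $F\ge0$,

$$\mathbb EF(\mathbf U_2,\boldsymbol\sigma)\le\sum_{\mathbf c\in\mathbb Z_q^\lambda}\mathbb EF\bigl((\mathbf P\mathbf C,\mathbf P\mathbf c)/q,\boldsymbol\sigma\bigr).$$

In each term, $(\mathbf v,\mathbf w)$ is independent of $\boldsymbol\sigma$. A coordinate of $\mathbf Q\mathbf D_\sigma\mathbf w$ has the form $\sum_l\sigma_l\beta_l$, and Q1) gives

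$$\sum_l\beta_l^2\le64\gamma\|\mathbf w\|^2\le64\gamma\|\mathbf A_0\|^2\|\mathbf v\|^2.$$

Fixing $\sigma_L=-1$ does not change the law of $|\sum_l\sigma_l\beta_l|$. By Hoeffding's inequality, (9) has probability at most $2n\exp(-\gamma^{-1/2}/128)$. By (7), the sum of the $q^\lambda$ terms is $t^{-\omega(1)}$. Together with (11), this proves ii).

*Step 5: Proof of i).* As $q$ is odd, two different sign vectors have the same image under $\mathbf C$ with probability exactly $q^{-\lambda}$. For a family with this property, the leftover hash lemma [20] states that $(\mathbf C,\mathbf C\boldsymbol\tau)$ is within distance $(q^\lambda/2^{L-1})^{1/2}$ of a uniform matrix $\mathbf C'\in\mathbb Z_q^{\lambda\times L}$. This distance is $t^{-\omega(1)}$ by (7). Since $F$ now does not depend on $\boldsymbol\sigma$, we obtain

$$\mathbf U_2\approx\mathbf P\mathbf C'/q\approx(\mathbf P\mathbf C'+\mathbf E')/q\approx\mathbf U_0.$$

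Here $\mathbf E'$ is a new error matrix, and the last two relations follow from (10) and LWE as in Step 3. Thus $\mathbf U_1\approx\mathbf U_0$, which proves i). ■

The bound on $2^b$ is needed only because the sources have exact zeros. Replace the second component of $\mu_\gamma$ by the smooth density proportional to $\phi_1(s)(1+\cos(2\pi s/\gamma))$. Then Theorem 3 holds for every $b\le t$, so the algorithm may read as many digits as it has time for. To see this, take $h_i=\gamma$ and $f(u)=1+\cos2\pi u$, and let the experiment subtract independent variables of density $f$ from the last column of $\mathbf U$. Formula (5) gives the new source law directly. Its density has a derivative of bounded $L^1$ norm, so adding $\eta\mathbf G'$ changes the law of $\mathbf S$, or of $\mathbf G$, by $O(nN\eta)$. This replaces Step 1.

## III. SCA

In SCA no generating model is assumed, and the question is whether a given $\mathbf X$ has a sparse representation. Sufficient conditions stated in terms of $\mathbf X$ alone are proposed in [2]. We show that, at finite precision, existence is hard to test even on random inputs.

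*Theorem 4 (Hardness of Testing for a Sparse Representation):* Assume H1) and $\gamma=n^{-\alpha/2}$ with fixed $0<\alpha\le2/3$, or assume H2) and $\gamma=(\log n)^{-7/\theta}$. Take $\xi,m,N$ as in Theorem 1, and $b=\lceil\log_2(n/\varepsilon)\rceil$. Consider the whitened case of B1)–B3), and an $m\times N$ standard Gaussian matrix $\mathbf G$. With probability $1-o(1)$, some matrix fits $[\mathbf A\mathbf S]_b$ and no matrix fits $[\mathbf G]_b$. Nevertheless, every polynomial-time test between these two inputs has advantage $n^{-\omega(1)}$.

*Proof:* Theorem 1 gives the fit. For a fixed $\mathbf B$ and a standard Gaussian $\mathbf x$, the probability that $\|\boldsymbol\Pi_J\mathbf x\|\le3\varepsilon$ for some $J$ is at most $n^{n_0}(3\varepsilon)^{n_0-d}=o(1)$. The net argument of Theorem 1 therefore excludes every fit to $[\mathbf G]_b$. The last assertion is Theorem 3 i), with $t$ an arbitrarily large fixed power of $n$. ■

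## IV. Examples

### A. Complete Case

Let $m=n$, let $\mathbf A$ be uniformly orthogonal, and choose $\gamma$ as in Theorem 4. The sources are independent and non-Gaussian, so the law of the mixtures determines every column [1]. The fraction of zeros is of order $n^{-\alpha}$ under H1), and $(\log n)^{-14/\theta}$ under H2).

With $\xi=0.01$, Theorem 1 recovers 99% of the columns with correlation 0.99 from $O(n^2\log n)$ samples. By Theorem 3, a polynomial-time algorithm given any polynomial number of samples with $O(\log n)$ bits achieves correlation at most $\gamma^{1/4}\to0$, with high probability. Equivalently, no source contributes more than a fraction $\sqrt\gamma$ of the power of the filter output $\mathbf v^T\mathbf X$. Under H2) with $\gamma=n^{-1/3}$, the same conclusion holds up to time $\exp(n^{\theta/18})$ and precision $n^{\theta/18}$ bits.

The standard cumulant method (see [1], [6]) shows that $\delta$ must tend to zero in such an example.

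*Proposition 5 (A Constant Fraction of Zeros):* Fix $\delta_0,K,\xi>0$. Let $\mathbf A$ be orthogonal. Let the sources be i.i.d. with mean 0, variance 1, $\mathbb Ee^{|s|}\le K$, and $\Pr\{s=0\}\ge\delta_0$. Then a polynomial-time algorithm using $O(\log n)$ bits per entry recovers all columns, up to order and sign, within distance $\xi$ with probability $1-o(1)$.

*Proof:* There is $r=r(\delta_0)$ such that every admissible law has a cumulant $|\kappa_j|\ge1/r$ with $3\le j\le r$. Otherwise some sequence of admissible laws would converge to $\mathcal N(0,1)$ in moments, hence weakly, contradicting the mass at zero.

The cumulant tensor of order $j$ of the mixtures is $\kappa_j\sum_i\mathbf a_i^{\otimes j}$. For $j\le r$, empirical moments estimate it to any inverse polynomial accuracy in polynomial time. Choose the order $j\ge3$ with the largest estimated Frobenius norm, and contract $j-2$ indexes with a standard Gaussian vector. The exact contraction has eigenvectors $\mathbf a_i$ and eigenvalues $\kappa_jg_i^{j-2}$, with independent standard Gaussian $g_i$. These are separated by $n^{-O(1)}$ with probability $1-o(1)$. Diagonalizing a sufficiently accurate estimate gives the result. ■

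### B. Underdetermined Case

Theorems 1 and 3 already cover whitened mixtures with $n-m$ up to a small multiple of $\delta n$. Since SCA does not require independence, we can also have many more sources than sensors and far fewer active ones.

*Theorem 6 (Sources Active in Groups):* Let $4k\le m\le n$, with $k$ dividing $n$. Assume H1) and $k\ge n^\alpha$ for a fixed $\alpha>0$, or assume H2) and $k\ge(\log n)^{19/\theta}$. Let $\mathbf A$ have i.i.d. standard Gaussian entries. Divide the sources into groups of size $k$. In each sample one group is active, according to a known schedule, and its values are drawn independently from $\mu_\gamma$ with $\gamma=k^{-1/3}$.

Let an algorithm running in time $n^{O(1)}$ receive $[\mathbf X]_b$, with $N=n^{O(1)}$ and $b=O(\log n)$, and output $\mathbf v$. Then with probability $1-o(1)$,

$$|\mathbf v^T\mathbf a_j|\le8k^{-1/12}\|\mathbf v\|\,\|\mathbf a_j\|\quad\text{for all }j.$$

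*Proof:* Write the block of $\mathbf A$ belonging to group $g$ as $\mathbf A_g^0\mathbf R_g$, with independent Gaussian $\mathbf A_g^0$ and uniform orthogonal $\mathbf R_g$. By the bound from [15], all singular values of all $\mathbf A_g^0$ lie in $[\sqrt m/4,2\sqrt m]$ with probability $1-o(1)$. Condition on such matrices.

For a fixed $g$, an algorithm can simulate the samples of the other groups. Theorem 3 ii) therefore applies to group $g$, with $k$ in place of $n$ and with a polynomial $t\ge n^2$. It gives $|\mathbf v^T\mathbf a_j|\le2\sqrt m\,k^{-1/12}\|\mathbf v\|$ throughout the group, except with probability $1/t$. Sum over the groups and use $\|\mathbf a_j\|\ge\sqrt m/4$. ■

The proof allows the algorithm to know the matrices $\mathbf A_g^0$. Given them, and polynomially many samples per group, Theorem 1 applied to each group recovers all but a fraction $\xi+o(1)$ of the columns with relative error $O(\sqrt\xi)$. The obstruction is thus again computational. Moreover, if $k\le cm/\log n$ for a small constant $c$, then $l_1$-norm minimization recovers the sources once $\mathbf A$ is known [21]. In that range the difficulty lies in the blind step alone.

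## V. Conclusion

Under LWE, independence and the bound of $m-1$ active sources can identify a random mixing matrix while leaving it out of reach of every polynomial-time algorithm that reads $O(\log n)$ bits per entry. For i.i.d. light-tailed sources in the complete case, a constant fraction of zeros guarantees efficient separation. Under subexponential LWE, an inverse polylogarithmic fraction does not.

The lower bounds use a specially constructed source law and a growing number of sensors. They do not apply to Bernoulli–Gaussian sources or to a fixed number of sensors. Two questions remain open: what happens between constant and inverse polylogarithmic $\delta$, and whether sources with exact zeros remain hard at unlimited precision. The second is not a formality, since lattice reduction solves some related problems from exact data [22].
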